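# Selection Among the Flattest Minima by SAM vs SGD: Role of Dynamic Coherence and Emergence of Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network can attain the smallest possible Hessian trace either by memorizing its training set or by learning the target. We determine how single-sample Sharpness-Aware Minimization (SAM) with a small amount of label noise chooses between such solutions. As the learning rate tends to zero, SAM drifts within the set of flattest minima. The drift obeys an explicit equation, governed by a frequency-dependent version of the Hessian coherence matrix. On the same time scale, SGD with the same noise does not move.

We draw two consequences for networks in which candidate neurons are present, possibly with arbitrarily small output weights. On sparse parity with $O(d)$ samples, SAM passes from the memorizing solution to the simplest solution, whichever other flattest solutions compete with it. On decision trees of depth $k$, its long-run average test error is $\tilde O((2^kd/n)^{1/4})$, starting from any positive mixture of the conjunctions consistent with the data.

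## 1 Introduction

Label-noise SGD and single-sample SAM (Foret et al., 2021) have the same leading implicit bias: both decrease the trace of the Hessian (Li et al., 2022; Wen, Ma and Li, 2023). This bias does not explain generalization. Wen, Li and Ma (2023) showed that, on XOR, a network that memorizes every example is exactly as flat as one that learns the rule.

Does SAM prefer some of the flattest minima to others, and does it prefer the simple ones? Chang and Khanna (2025) proposed that it does. They constructed equally flat $(C,r)$-solutions that read $C$ input coordinates, showed that smaller $C$ gives more coherent per-example Hessians, and related coherence to linear stability. Their criteria compare bounds at fixed solutions, and do not show that an optimizer travels from one solution to another. In the same model, Harwani (2026) argued that selection comes from weight decay and that SAM only accelerates it.

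We prove that SAM selects without weight decay. The mechanism acts along null directions of the Hessian, where linear stability is silent. Each noisy step deforms a neuron that serves several examples. SAM flattens the neuron again, and this cycle increases its share of the output. A neuron that serves one example gains nothing.

**Contributions.**

- **An exact selection law.** We derive the limiting dynamics of SAM on the flattest minima, at a fixed perturbation radius (Theorem 3.2).
- **Emergence of simplicity bias.** On parity, SAM moves from memorization to the solution with the smallest $C$, at constant training loss and constant sharpness (Theorem 3.3).
- **Generalization in the long run.** For every decision tree, SAM suppresses overfitting conjunctions, however large their initial share (Theorem 3.4).
- **Separation from SGD and from linear stability.** SGD stays where it starts, and linear stability favors the memorizing solution (Theorem 3.2 and Proposition 3.1).

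## 2 Background

**Network and flatness.** Take distinct inputs $x_1,\dots,x_n\in\{\pm1\}^d$ with labels $y_i=\pm1$. Put $D=d+1$, $\hat x=(x,1)/\sqrt D$, and
$$f_\theta(x)=\sum_j a_j\,(w_j\cdot\hat x)_+ .$$
This is the usual network with biases, up to a rescaling of the parameters and hyperparameters. The loss is half the squared error. At a differentiable interpolant, the per-example Hessians are $H_i=g_ig_i^\top$ with $g_i=\nabla_\theta f_\theta(x_i)$, and $H$ denotes their average. As Wen, Li and Ma (2023) observed,
$$|g_i|^2=\sum_{j\text{ active on }x_i}\big(a_j^2+(w_j\cdot\hat x_i)^2\big)\ge 2. \tag{1}$$
Equality holds exactly when $w_j\cdot\hat x_i=y_ia_j$ for every active $j$. In a flattest network, each nonempty active set is therefore a *face*: a set of equally labelled examples that is the set of maximizers of an affine function on the sample.

**Definition 1 (Dictionary).** Neuron $j$ consists of a face $F_j$, with label $\chi_j$, and a gate vector $\beta_j$. Let $u_j$ be the shortest vector with $u_j\cdot\hat x_i=1$ for all $i\in F_j$. We require $\beta_j\cdot\hat x_i=0$ on $F_j$ and $\beta_j\cdot\hat x_i<-|u_j|$ on the other examples.

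It is a *conjunction neuron* for a subcube $Q$ if $\beta_j\cdot\hat x$ vanishes on $Q$ and is below $-|u_j|$ on the rest of the cube. The *memorizer* of $x_i$ has $Q=\{x_i\}$. A *dictionary* is a finite list of neurons whose first $n$ entries are the memorizers.

Given masses $\mu_j\ge0$, define $\theta(\mu)$ by
$$a_j=\chi_j\sqrt{\mu_j},\qquad w_j=\sqrt{\mu_j}\,u_j+\beta_j .$$
This is a flattest interpolant whenever $\mu$ lies in the polytope
$$\mathcal P=\Big\{\mu\ge0:\ \sum_{j:\,i\in F_j}\mu_j=1\text{ for all }i\Big\}.$$
Conversely, up to inactive neurons, every flattest network has the same per-example gradients as some $\theta(\mu)$ in some dictionary. We write $\mathcal P^\circ$ for the points with all masses positive, and $\mu^{\rm mem}$ for the point supported on the memorizers.

**Coherence.** Put $p_i=(1,\hat x_i)$ and $q_i=(1,-\hat x_i)$. Let $P_j$ be the matrix with $n$ columns whose $i$-th column is $p_i$ for $i\in F_j$ and zero otherwise. At $\theta(\mu)$, the coherence matrix $S_{ii'}=|g_i\cdot g_{i'}|$ and the coherence measure $\sigma$ of Dexter et al. (2024) are
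$$S=\sum_j\mu_jP_j^\top P_j,\qquad \sigma=\lambda_{\max}(S)/2 .$$

**The algorithm.** Each step draws a uniform index $i$ and an independent uniform sign $s$, and performs
$$\theta\leftarrow\theta-\eta\,\nabla\ell\Big(\theta+\rho\frac{\nabla\ell(\theta)}{|\nabla\ell(\theta)|}\Big),\qquad \ell(\theta)=\tfrac12\big(y_if_\theta(x_i)-1+s\tau\big)^2. \tag{2}$$
We assume $0<\rho\le1/4$ and $3\rho^2\le\tau\le1$, so the label noise $\tau$ may be much smaller than the radius. Setting $\rho=0$ gives label-noise SGD.

SAM shrinks all training outputs by a common factor $m$, the unique root in $(1/2,1)$ of $1-m=\frac32\rho^2+\tau\rho/\sqrt{2m}$. Define
$$\kappa=\frac{\rho}{\sqrt{2m}},\qquad b=\rho^2+\tau\kappa,\qquad c=m-\frac{\tau\kappa}2,\qquad \nu=\frac{b^2(1-\kappa^2)^2}{\kappa^2}.$$
Then $0<b<1$ and $3/8\le c\le1$. We measure test error after undoing the shrinkage, with $x$ uniform on the cube:
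$$\operatorname{err}(\mu)=\mathbb E_x\big|m^{-1}f_{\theta(m\mu)}(x)-y(x)\big| .$$

## 3 Main Results

### 3.1 Linear stability favors memorization

Let $H_t$ be the average of the $H_i$ over $B$ distinct random examples. The linear model of Chang and Khanna (2025) has update matrices $J_t=I-\eta H_t(I+\rho'H)$ with $\rho'\ge0$, where $\rho'=0$ is SGD. Call an interpolant *stable* if $\mathbb E\|J_N\cdots J_1\|_F^2$ is bounded in $N$.

**Proposition 3.1.** For all $\eta$, $B$ and $\rho'$, if some differentiable interpolant is stable, then $\theta(\mu^{\rm mem})$ is stable.

**Discussion.** No hyperparameters make this test reject the memorizing solution and accept a simple one. A preference for simple solutions must have another source.

### 3.2 The selection law of SAM

**Definition 2 (Dynamic coherence).** Put $\gamma_j=2/(1+|u_j|^2)$ and $A_j=b\sum_{i\in F_j}q_iq_i^\top$. The *dynamic coherence matrix* is
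$$Z(z)=c\sum_j\mu_j\,P_j^\top(z+A_j)^{-1}P_j .$$
The *fitness* of neuron $j$ is
$$\phi_j(\mu)=\frac1{2\pi}\int_{\mathbb R}\big\|A_j^{1/2}(\mathrm i\omega+A_j)^{-1}P_j\,(I+Z(\mathrm i\omega))^{-1}\big\|_F^2\,d\omega .$$

The ordinary coherence matrix is the high-frequency limit, since $zZ(z)\to cS$. Lemma C.1 shows that $\phi_j=0$ if $|F_j|=1$ and that $\phi_j>0$ otherwise.

**Theorem 3.2 (Selection among the flattest minima).** Fix any data set, any dictionary and any $\mu(0)\in\mathcal P^\circ$. The equation
$$\frac{d}{dt}\log\mu_j=\gamma_j\Big(\phi_j(\mu)-\sum_{i\in F_j}\lambda_i\Big), \tag{3}$$
with multipliers $\lambda_i$ determined by $\mu(t)\in\mathcal P$, has a unique solution in $\mathcal P^\circ$ for all $t\ge0$. Let $\theta^{(N)}$ be the $N$-th iterate and put $N(t)=\lfloor nt/(\nu\eta^2)\rfloor$. The following limits hold in probability as $\eta\to0$, uniformly on bounded time intervals.

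1. **SAM.** If $\theta^{(0)}=\theta(m\mu(0))$, then $\theta^{(N(t))}\to\theta(m\mu(t))$.
2. **Label-noise SGD.** If $\theta^{(0)}=\theta(\mu(0))$, then $\theta^{(N(t))}\to\theta(\mu(0))$.

**Discussion.** Along the SAM path, $f(x_i)=my_i$ and $|g_i|^2=2m$ for every $i$. Neither the training loss nor any per-example sharpness changes.

Equation (3) is a replicator equation, in which neurons compete for examples. Both the coherence of the data and the flattening strength $b$ enter the fitness, which vanishes when $b=0$.

### 3.3 Emergence of simplicity bias

From now on the inputs are independent and uniform. For the parity $y=x[1]\cdots x[k]$, call the $2^k$ subcubes that fix the first $k$ coordinates *cells*. Let $\mu^{\rm simple}$ put mass one on each cell. For $k=2$, this is the flattest $(C,r)$-solution with $C=2$. Put
$$\Lambda=n2^{-k}\gamma(1-\gamma),\qquad \gamma=\frac{2(k+1)}{d+k+2}.$$

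**Theorem 3.3 (SAM selects the simplest solution).** For $k\ge2$ there is a constant $K=K(k,\rho,\tau)$ such that, if $n\ge Kd$, the following holds with probability at least $1-2n^22^{-d}$.

Take any dictionary in which the face of each cell occurs exactly once. Its other neurons are arbitrary. Start (3) with $\mu_j(0)=\varepsilon$ for all $j>n$, and put $t_\varepsilon=\Lambda^{-1}\log(1/\varepsilon)$. As $\varepsilon\to0$:

1. **Memorization.** $\mu(t)\to\mu^{\rm mem}$ uniformly on $[0,\,0.9\,t_\varepsilon]$. At this limit, $\operatorname{err}=1-n2^{-d}$ and $\sigma=1$.
2. **Simplicity.** $\mu(t)\to\mu^{\rm simple}$ uniformly on $[1.1\,t_\varepsilon,\,1.4\,t_\varepsilon]$. At this limit, $\operatorname{err}=0$ and $\sigma\ge n2^{-k-2}$.

**Discussion.** The dictionary may contain every face of the sample. It then represents all flattest minima, and the correct neurons start with the same mass as every spurious one. SAM still singles them out. SGD remains at the memorizing solution throughout.

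### 3.4 Generalization in the long run

The next result needs neither a small initial mass nor a time window. Put $T(z)=I-(I+Z(z))^{-1}$ and define the *jitter*
$$\mathcal J(\mu)=\frac1{2\pi cn}\int_{\mathbb R}\|T(\mathrm i\omega)\|_F^2\,d\omega .$$
It is proportional to the variance of the training predictions in the linearized dynamics, and it equals $1$ at $\mu^{\rm mem}$.

**Theorem 3.4 (SAM generalizes from every positive mixture).** There is an absolute constant $K$ with the following property. Let $y$ be a decision tree of depth $k$, and let $K2^kd\le n\le d^2$. With probability at least $1-Kd^{-1/4}$, the following holds.

Take any dictionary with a conjunction neuron for each subcube of codimension at most $\log_2(n/d)$ that meets the sample and on which $y$ is constant. Then, for every $\mu(0)\in\mathcal P^\circ$:

1. **Jitter.**
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathcal J(\mu(t'))\,dt'\le\frac{K\log n}{b}\Big(\frac{2^kd}n\Big)^{1/2}.$$
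2. **Test error.** If all the neurons are conjunction neurons, then
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{err}(\mu(t'))\,dt'\le\frac{K\log^4n}{\sqrt b}\Big(\frac{2^kd}n\Big)^{1/4}.$$

**Discussion.** One admissible dictionary consists of all conjunctions whose training examples share a label. It is defined by the sample alone, and it includes the many conjunctions that fit by chance. The initial error can be arbitrarily close to $1-n2^{-d}$. By Theorem 3.2, the error bound also holds for the iterates of (2), with $\eta\to0$ taken before $t\to\infty$.

**Conclusion.** SAM has an implicit bias that continues to act after sharpness has been minimized. In two-layer ReLU networks this bias is determined by dynamic coherence, and it is strong enough to turn memorization into generalization.

**Limitation.** The theorems concern selection among neurons that are already present. They do not show that SAM discovers such neurons from a random initialization. They also require label noise, batch size one and the limit $\eta\to0$. We report no experiments.

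## A More discussion on limitations

**Initialization.** The gates in Definition 1 keep the activation patterns fixed along the dynamics. Wen, Li and Ma (2023) found experimentally that SAM from a standard initialization fails to generalize in this architecture. Our results do not conflict with that finding, because such a run need not contain the useful neurons.

**Time scale.** We do not quantify how small $\eta$ must be. Theorem 3.3 also does not claim that the smallest network persists after its window, since other neurons may grow later. Theorem 3.4 controls the long-run error in that regime for conjunction dictionaries.

## B Related Work

**Implicit flatness.** Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) identified the Hessian trace as the regularizer of label-noise SGD. Wen, Ma and Li (2023) did so for single-sample SAM. The resulting gradient flow is stationary on $\mathcal P^\circ$, so (3) describes motion that it does not see. Gatmiry et al. (2024) and Vardhan et al. (2026) study settings in which the flattest interpolants are already simple or already generalize.

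**Simplicity bias and grokking.** The question, the $(C,r)$-solutions and the proposal that coherence matters come from Chang and Khanna (2025). Andriushchenko and Flammarion (2022) and Moon et al. (2026) describe biases of SAM in diagonal linear networks. Varma et al. (2023) and Harwani (2026) explain the replacement of memorizing circuits through weight decay. We know of no earlier proof that SAM moves from a memorizing flattest ReLU network to a generalizing one.

**Methods.** Lemma C.3 is a special case of the reduction of Katzenberger (1991), which Li et al. (2022) brought to SGD. We include a short direct proof. Noise-induced selection among otherwise neutral types is classical in population biology (Gillespie, 1974; Constable et al., 2016). Relative entropy is the standard Lyapunov function for replicator equations (Hofbauer and Sigmund, 1998). Comparing growth exponents from a vanishing initialization is familiar from incremental learning (Pesme and Flammarion, 2023).

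## C Proofs

### C.1 Identities and auxiliary lemmas

Let $v_j=(1,u_j)$. Let $V_j=\operatorname{span}\{q_i:i\in F_j\}$ be the range of $A_j$, and let $\Pi_j$ be the orthogonal projection onto it.

The vector $u_j$ lies in $X_j=\operatorname{span}\{\hat x_i:i\in F_j\}$. A vector $(a,w)\in\mathbb R\times X_j$ is orthogonal to $V_j$ exactly when $w=au_j$. Hence $\mathbb R\times X_j=\mathbb Rv_j\oplus V_j$ orthogonally, and for $i\in F_j$,
$$p_i\cdot v_j=2,\qquad p_i=\gamma_jv_j+\Pi_jp_i,\qquad |\Pi_jp_i|^2=2(1-\gamma_j). \tag{4}$$
For the memorizer of $x_i$ we have $v_i=p_i$ and $\gamma_i=1$.

Put $R_j(\omega)=P_j^\top A_j(\omega^2+A_j^2)^{-1}P_j\succeq0$. Writing $T=T(\mathrm i\omega)$, we have
$$\phi_j=\frac1{2\pi}\int\operatorname{Tr}\big[(I-T)^*R_j(I-T)\big]d\omega,\qquad \frac1{2\pi}\int (R_j)_{ii}\,d\omega=1-\gamma_j\quad(i\in F_j). \tag{5}$$

**Lemma C.1 (Fitness).**

1. The function $\phi_j$ is continuous on $\mathcal P$ and satisfies $\phi_j\le(1-\gamma_j)|F_j|$. It is positive exactly when $|F_j|\ge2$.
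2. Suppose that the only neurons of positive mass whose faces meet $F_j$ are memorizers. If $\alpha_j$ is the least nonzero eigenvalue of $A_j$, then $\phi_j\ge\frac{\alpha_j}{\alpha_j+2c}(1-\gamma_j)|F_j|$.

*Proof.* For $\omega\ne0$ we have $Z+Z^*=2c\sum_j\mu_jR_j\succeq0$. So $I+Z$ is invertible and $\|(I+Z)^{-1}\|\le1$. The upper bound follows from (5), and continuity follows by dominated convergence. The integrand vanishes exactly when $A_jP_j=0$, that is, when $q_i\cdot p_{i'}=1-\hat x_i\cdot\hat x_{i'}=0$ for all $i,i'\in F_j$.

In part 2, $Z(z)$ is block diagonal, and its block on $F_j$ is $(2c/z)I$. Since
$$\frac1{2\pi}\int\frac{\alpha}{\omega^2+\alpha^2}\,\frac{\omega^2}{\omega^2+4c^2}\,d\omega=\frac{\alpha}{2(\alpha+2c)},$$
we obtain $\phi_j=\frac12\operatorname{Tr}[P_j^\top A_j(A_j+2c)^{-1}P_j]$. Now apply (4). ∎

Fix $\mu\in\mathcal P^\circ$. Let $\mathcal W$ be the space of tuples $\psi=(\psi_j)$ of the form
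$$\psi_j=\gamma_j\Big(\sum_{i\in F_j}U_i\Big)v_j+\zeta_j,\qquad U\in\mathbb R^n,\quad\zeta_j\in V_j. \tag{6}$$
By (4), the stacked matrix $P=(P_j)_j$ maps $\mathbb R^n$ into $\mathcal W$. Define $r:\mathcal W\to\mathbb R^n$ and $L:\mathcal W\to\mathcal W$ by
$$r(\psi)=\sum_j\mu_jP_j^\top\psi_j,\qquad (L\psi)_j=cP_j\,r(\psi)+A_j\psi_j .$$

**Lemma C.2 (Fluctuations).** The eigenvalues of $L$ are positive. Let $\psi\in\mathcal W$ be a centered Gaussian whose covariance solves $L\Sigma+\Sigma L^\top=PP^\top$, and write $r=r(\psi)$. Then
$$\phi_j=(1-\gamma_j)|F_j|-c\,\mathbb E[\zeta_j\cdot P_jr], \tag{7}$$
$$\langle\mu,\phi\rangle=n(1-\mathcal J),\qquad \|T(1)\|_F^2\le cn\mathcal J/2 . \tag{8}$$

*Proof.* The operator $L$ is self-adjoint for the inner product $\sum_j\mu_j\,\psi_j\cdot\psi_j'$. Its quadratic form is $c|r|^2+\sum_j\mu_j\psi_j^\top A_j\psi_j$. If this form vanishes, then $\zeta=0$ and
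$$0=U\cdot r=2\sum_j\mu_j\gamma_j\Big(\sum_{i\in F_j}U_i\Big)^2 .$$
The memorizer terms force $U=0$. Thus $L$ is positive definite, and $\Sigma=\int_0^\infty (e^{-tL}P)(e^{-tL}P)^\top dt$.

The Laplace transform of $e^{-tL}P$ is $G=(z+L)^{-1}P$. Its blocks satisfy $(z+A_j)G_j=P_j(I-c\,r(G))$. Solving gives
$$c\,r(G)=T(z),\qquad G_j=(z+A_j)^{-1}P_j(I+Z(z))^{-1}.$$
Plancherel's theorem now gives $\mathbb E[\psi_j^\top A_j\psi_j]=\phi_j$ and $c\,\mathbb E|r|^2=n\mathcal J$.

Take the trace of the $j$-th diagonal block of the Lyapunov equation against $\Pi_j$. By (4), the result is $2c\,\mathbb E[\zeta_j\cdot P_jr]+2\phi_j=2(1-\gamma_j)|F_j|$, which is (7).

Summing the full traces of these blocks with weights $\mu_j$ gives
$$2c\,\mathbb E|r|^2+2\langle\mu,\phi\rangle=2\sum_j\mu_j|F_j|=2n .$$
This is the identity in (8). The inequality is Cauchy–Schwarz applied to $T(1)=\int_0^\infty e^{-t}c\,r(e^{-tL}P)\,dt$. ∎

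**Lemma C.3 (Averaging).** Let a Markov chain $X_N=(Y_N,e_N)$ have increments
$$\eta\,\Phi(X_N,\iota_N)+\eta^2\,\Psi(X_N,\iota_N)+O(\eta^3).$$
Here $\Phi$ and $\Psi$ are smooth, and the $\iota_N$ are i.i.d. with finitely many values. Bars denote means over $\iota$, and all bounds are locally uniform. Suppose that
$$\Phi^Y(Y,0,\iota)=0,\qquad \bar\Phi^Y=\Theta(Y)[e,e]+O(|e|^3),\qquad \bar\Phi^e=-L(Y)e+O(|e|^2),$$
where $L(Y)$ has positive eigenvalues. Let $\Sigma(Y)$ solve $L\Sigma+\Sigma L^\top=\mathbb E[\Phi^e\Phi^{e\top}]$ at $e=0$. Suppose that the solution of
$$\dot Y=\langle\Theta,\Sigma\rangle+\bar\Psi^Y(Y,0)$$
exists on $[0,t_0]$, and that $X_0=(Y(0),0)$. Then $\max_{N\le t_0/\eta^2}|X_N-(Y(\eta^2N),0)|\to0$ in probability.

*Proof.* Stop the chain when it leaves a small compact neighborhood of the limiting path, or at time $t_0/\eta^2$. Let $B_0(Y)\succ0$ solve $L^\top B_0+B_0L=I$, and put $h=e^\top B_0e$.

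We have $\Delta e=O(\eta)$, while $\Delta Y$ and $\Delta h$ are $O(\eta|e|+\eta^2)$. For some $c_1>0$, the conditional means therefore satisfy
$$\mathbb E_N\Delta h\le-c_1\eta h+O(\eta^2),\qquad \mathbb E_N\Delta(h^2)\le-c_1\eta h^2+O(\eta^3).$$
Summing the second inequality gives $\mathbb Eh^2=O(\eta)$ at every stopping time. Hence $\max_N|e_N|\to0$ in probability. It also gives $\mathbb E\sum_N|e_N|^4=O(1)$, and Hölder's inequality yields
$$\mathbb E\sum_N|e_N|^a=O(\eta^{a/2-2}),\qquad a=1,2,3 .$$

For each coordinate of $Y$, solve $L^\top B+BL=\Theta$ and put $\tilde Y=Y+e^\top B(Y)e$. The terms $\eta\,\Theta[e,e]$ cancel in the mean increment of $\tilde Y$. Since $\langle B,L\Sigma+\Sigma L^\top\rangle=\langle\Theta,\Sigma\rangle$,
$$\mathbb E_N\Delta\tilde Y=\eta^2\big(\langle\Theta,\Sigma\rangle+\bar\Psi^Y(Y,0)\big)+O(\eta|e|^3+\eta^2|e|+\eta^3).$$
The errors have expected total $O(\sqrt\eta)$. The martingale part has increments $O(\eta|e|+\eta^2)$, so its total variance is $O(\eta)$. Doob's and Gronwall's inequalities give convergence up to the stopping time. In particular, the probability of leaving the neighborhood tends to zero. ∎

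### C.2 Proof of Proposition 3.1

Put $M=(I+\rho'H)^{1/2}$. Then $MJ_tM^{-1}=I-\eta X$, where $X=MH_tM\succeq0$ has rank at most $B$. By (1), $\operatorname{Tr}X\ge\lambda:=2+4\rho'/n$.

At the memorizing solution the $g_i$ are orthogonal, so the nonzero eigenvalues of $X$ equal $\lambda/B$. That solution is therefore stable if $\eta\lambda\le2B$.

If $\eta\lambda>2B$, then at every interpolant
$$\operatorname{Tr}(I-\eta X)^2\ge\operatorname{Tr}I+\eta\operatorname{Tr}X\,\big(\eta\operatorname{Tr}X/B-2\big)>\operatorname{Tr}I .$$
The map $\mathcal T(W)=\mathbb E[(I-\eta X)W(I-\eta X)]$ is self-adjoint. Jensen's inequality for its spectral measure shows that $\langle I,\mathcal T^{2N}I\rangle$ grows exponentially. This quantity equals $\mathbb E\|MJ_{2N}\cdots J_1M^{-1}\|_F^2$, so no interpolant is stable. ∎

### C.3 Proof of Theorem 3.2

**Step 1: the equation is well posed.** Differentiating the constraints gives a linear system for $\lambda$ with matrix $\sum_j\mu_j\gamma_j\mathbf 1_{F_j}\mathbf 1_{F_j}^\top$. The memorizers make this matrix positive definite. By (7), $\phi$ is smooth on $\mathcal P^\circ$, so there is a unique local solution.

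For $\mu^\star\in\mathcal P$, define
$$\mathcal D(\mu)=\sum_j\gamma_j^{-1}\Big(\mu_j^\star\log\frac{\mu_j^\star}{\mu_j}-\mu_j^\star+\mu_j\Big)\ge0 .$$
Both $\mu$ and $\mu^\star$ satisfy the constraints, so the multipliers cancel in the derivative:
$$\frac d{dt}\mathcal D(\mu)=-\langle\mu^\star-\mu,\phi(\mu)\rangle . \tag{9}$$
By (8), this is at most $n$. Taking $\mu^\star=\mu(0)$ shows that all masses stay away from zero on bounded time intervals. The solution is therefore global.

For a memorizer, (3) reads $\frac d{dt}\log\mu_i=-\lambda_i$. So on $\mathcal P^\circ$, equation (3) is equivalent to
$$\dot Y_j=\gamma_j\phi_j,\qquad Y_j:=\log\mu_j-\gamma_j\sum_{i\in F_j}\log\mu_i\qquad(j>n). \tag{10}$$

**Step 2: one step of SAM.** Work near a compact part of $\{\theta(m\mu):\mu\in\mathcal P^\circ\}$, where the active sets are the $F_j$. Write $\theta_j=(\chi_ja_j,w_j)$, $m_i=y_if_\theta(x_i)$, $\kappa_i=\rho/|g_i|$, and
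$$M_i=\begin{pmatrix}0&\hat x_i^\top\\ \hat x_i&0\end{pmatrix},\qquad\text{so that}\qquad M_i^2=M_i+q_iq_i^\top .$$

We have $1-m\le\frac32\rho^2+\tau\rho<\tau$, so the residual in (2) has sign $s$. The ascent step therefore maps each active $\theta_j$ to $(I+s\kappa_iM_i)\theta_j$ and leaves the other neurons fixed. Because $\kappa\le1/4$, no gate switches on $x_i$. The residual at the perturbed point is
$$\varrho=m_i(1+\kappa_i^2)-1+s(\rho|g_i|+\tau).$$
For every $j$ with $i\in F_j$, the update is exactly
$$\theta_j\leftarrow\theta_j+\eta\big(\xi M_i-\delta\,q_iq_i^\top\big)\theta_j,\qquad \xi=-\varrho(1+s\kappa_i),\quad\delta=s\kappa_i\varrho . \tag{11}$$

Now $|g_i|^2=2m_i+\sum_{j:\,i\in F_j}(q_i\cdot\theta_j)^2$. The last sum is of second order in the distance from $\theta(m\mu)$. Up to that order, averaging over $s$ gives
$$\bar\xi=1-m_i-\tfrac32\rho^2-\frac{\tau\rho}{\sqrt{2m_i}}=-c\Big(\frac{m_i}m-1\Big)+O\big((m_i-m)^2\big). \tag{12}$$
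At $\theta(m\mu)$ we have $\varrho=-b+sb/\kappa$. Hence $\xi=-s\sqrt\nu$ and $\bar\delta=b$ there.

**Step 3: coordinates.** The update (11) preserves the form
$$\theta_j=(0,\beta_j)+\sqrt{m\mu_j}\,(v_j+\zeta_j),\qquad\zeta_j\in V_j,$$
where $\mu>0$ need no longer lie in $\mathcal P$. Let $Y$ be as in (10). Let $e$ consist of the $\zeta_j$ and the $n$ constraint errors $\sum_{j:\,i\in F_j}\mu_j-1$.

These are valid coordinates. If $\mu$ and $\mu'$ have the same $Y$, then $\log(\mu_j/\mu_j')=\gamma_j\sum_{i\in F_j}U_i$, where $U_i=\log(\mu_i/\mu_i')$. If they also have the same constraint errors, then
$$\sum_j\gamma_j^{-1}(\mu_j-\mu_j')\log(\mu_j/\mu_j')=0,$$
so $\mu=\mu'$. The same argument applied to differentials shows that the Jacobian is invertible.

At fixed $Y$, the first-order displacements from $e=0$ are thus $\sqrt{m\mu_j}\,\psi_j$ with $\psi\in\mathcal W$ as in (6). To first order, $m_i/m-1=r_i(\psi)$. Since $M_iv_j=p_i$, equations (11) and (12) show that the linearized mean increment is $-\eta L\psi/n$.

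At $e=0$, the increment is $\eta\xi$ times the $i$-th column of $P$. Its mean is zero and its covariance is $\eta^2\nu PP^\top/n$. In the coordinates $\psi$, the covariance in Lemma C.3 is therefore $\nu\Sigma$, with $\Sigma$ from Lemma C.2.

**Step 4: the drift.** Project (11) onto $v_j$ and use $q_i\cdot v_j=0$. For $i\in F_j$, this gives
$$\Delta\log\mu_j=2\log\big(1+\eta\xi\gamma_j(1+\tfrac12p_i\cdot\zeta_j)\big).$$
For the memorizer of $x_i$, the right side is $2\log(1+\eta\xi)$. The leading noise consequently cancels in $Y_j$:
$$\Delta Y_j=\mathbf 1[i\in F_j]\,\gamma_j\big(\eta\xi\,p_i\cdot\zeta_j+\eta^2\nu(1-\gamma_j)\big)+O(\eta^2|e|+\eta^3).$$
By (12), the mean of the term of order $\eta$ is $-\eta\gamma_jc\,\zeta_j\cdot P_jr/n+O(\eta|e|^3)$. All hypotheses of Lemma C.3 now hold. By (7), the limiting drift is
$$\frac{\nu\gamma_j}n\Big((1-\gamma_j)|F_j|-c\,\mathbb E[\zeta_j\cdot P_jr]\Big)=\frac\nu n\,\gamma_j\phi_j .$$
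After rescaling time, this is (10). Part 1 follows.

**Step 5: SGD.** Near $\theta(\mu(0))$ the training outputs are smooth, and the memorizers make $g_1,\dots,g_n$ linearly independent. By result (P1) in Section C.7, label-noise SGD converges to the gradient flow of the Hessian trace on the manifold of interpolants. By (1), the starting point minimizes that trace, so the flow is constant. ∎

### C.4 A sampling lemma

Let $\Pr(Q)$ denote uniform measure on the cube. Call a subcube *frequent* if $n\Pr(Q)\ge K_0d$, where $K_0$ is a large absolute constant, and *rare* otherwise. Write $\mathbb E_Q$ for the mean over $Q$. Put $p(x)=(1,\hat x)$ and $q(x)=(1,-\hat x)$.

**Lemma C.4.** With probability at least $1-e^{-d}$, every frequent $Q$ and every affine function $g$ satisfy
$$0.99\,n\Pr(Q)\,\mathbb E_Qg^2\le\sum_{i:\,x_i\in Q}g(x_i)^2\le1.01\,n\Pr(Q)\,\mathbb E_Qg^2 . \tag{13}$$
On this event, let $F_j$ be the set of examples in a frequent $Q$ of codimension $C$. Then $u_j\cdot\hat x=1$ on $Q$ and $\gamma_j=2(C+1)/(D+C+1)$. Moreover, every $\zeta\in V_j$ satisfies
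$$\mathbb E_Q(q\cdot\zeta)^2\ge\max\big\{\mathbb E_Q(p\cdot\zeta)^2,\ |\zeta|^2/D\big\}. \tag{14}$$

*Proof.* Fix $Q$. Chernoff's bound controls the number of examples in $Q$. Given which examples these are, their free coordinates together with a constant $1$ form independent isotropic sub-Gaussian vectors. By (P2), inequality (13) fails with probability $O(e^{-c_2K_0d})$ for an absolute $c_2>0$. Take a union bound over the $3^d$ subcubes.

By (13), an affine function that vanishes on $F_j$ vanishes on $Q$. Put $\bar x=\mathbb E_Q\hat x$, so that $|\bar x|^2=(C+1)/D$. Then $u_j=\bar x/|\bar x|^2$, which gives $\gamma_j$.

Also, $V_j$ consists of the vectors $\zeta=(t,-t\bar x+w)$ with $w$ supported on the free coordinates. For these vectors,
$$q\cdot\zeta=t(1+|\bar x|^2)-w\cdot\hat x,\qquad p\cdot\zeta=t(1-|\bar x|^2)+w\cdot\hat x .$$
On $Q$, the variable $w\cdot\hat x$ has mean zero and variance $|w|^2/D$. This gives (14). ∎

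### C.5 Proof of Theorem 3.3

We may assume $n^2<2^d$, so $d$ is large when $K$ is large. The inputs are distinct except with probability $n^22^{-d}$. We use Lemma C.4 and two further events below, each of which fails with probability at most $e^{-d}$.

Put $\Lambda_j=\gamma_j(1-\gamma_j)|F_j|$. Lemma C.1 gives $\gamma_j\phi_j\le\Lambda_j$ on $\mathcal P$. For a cell, $0.99\Lambda\le\Lambda_j\le1.01\Lambda$. Call every other neuron $j>n$ a *competitor*. We first show that competitors satisfy $\Lambda_j\le0.7\Lambda$.

**Step 1: small faces.** Choose $\pi_0\le2^{-k-2}$ so small that there are at most $\exp(2^{-k-5}n)$ subsets of size at most $\pi_0n$. For a fixed nonempty subset $F$, sub-Gaussianity gives
$$\mathbb E\exp\Big(\frac{|\sum_{i\in F}x_i|^2}{4|F|}\Big)\le2^{d/2}.$$
By a union bound, all these subsets satisfy $|\sum_{i\in F}x_i|^2/|F|\le2^{-k-2}n$.

If $|F_j|\le\pi_0n$, the identity $|F_j|=u_j\cdot\sum_{i\in F_j}\hat x_i$ then gives
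$$\Lambda_j\le\frac{2|F_j|}{|u_j|^2}\le\frac{2\,|\sum_{i\in F_j}\hat x_i|^2}{|F_j|}\le\frac{2^{-k}n}D\le\frac\Lambda2 .$$

**Step 2: large faces are subcubes.** Let $|F_j|>\pi_0n$ and put $g(x)=\beta_j\cdot\hat x$. By (P3), for large $K$,
$$\Pr(g=0)\ge\pi_0/2,\qquad \Pr(g>0)<2^{-4/\pi_0^2}.$$
By (P4), $g$ depends on $C\le4/\pi_0^2$ coordinates. Thus $\Pr(g>0)$ is a multiple of $2^{-C}$, and it must be zero. The set $Q=\{g=0\}$ then consists of the maximizers of $g$ on the cube, so it is a subcube of codimension $C$.

For large $K$, all subcubes of codimension at most $4/\pi_0^2+k$ are frequent. If $Q$ left a parity coordinate free, it would therefore contain examples of both labels. So $Q$ lies inside a cell, and a competitor has $C\ge k+1$. Lemma C.4 gives
$$\frac{\Lambda_j}\Lambda\le1.01\cdot2^{k-C}\,\frac{C+1}{k+1}\le1.01\cdot\frac23<0.7 .$$

**Step 3: upper bounds on growth.** All masses are at most one. Hence (10) gives
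$$\log\mu_j(t)\le Y_j(t)\le\log\varepsilon+\Lambda_jt+o(1).$$
All masses with $j>n$ therefore tend to zero on $[0,0.9\,t_\varepsilon]$. The competitors' masses tend to zero on $[0,1.4\,t_\varepsilon]$.

**Step 4: the cells take over.** Let $j$ be a cell. By (13) and (14), $\alpha_j\ge0.99\,bn2^{-k}/D\ge200c$ for large $K$. The cells are disjoint. So Lemma C.1 gives $\gamma_j\phi_j\ge0.98\Lambda$ at every point of $\mathcal P$ where $\mu_j$ and all competitors vanish.

By compactness, there is a $\delta_0>0$ such that $\gamma_j\phi_j\ge0.95\Lambda$ whenever these masses are at most $\delta_0$. Also, $\gamma_j\phi_j$ has a positive minimum on $\mathcal P$. Neither constant depends on $\varepsilon$.

Since $\log\mu_j\le Y_j$, the variable $Y_j$ grows at rate at least $0.95\Lambda$ until it reaches $\log\delta_0$. This happens by time $t_\varepsilon/0.95+O(1)$. Afterwards $Y_j$ keeps growing at a rate bounded below. Thus $Y_j\to+\infty$ uniformly on $[1.1\,t_\varepsilon,1.4\,t_\varepsilon]$.

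By (10), $\min_{i\in F_j}\mu_i\to0$ on this interval. The constraint at the minimizing example forces $\mu_j\to1$. This holds for every cell, so $\mu\to\mu^{\rm simple}$.

**Step 5: the two limits.** At $\mu^{\rm mem}$, the network vanishes off the sample and $S=2I$.

For a cell, $\beta_j\cdot\hat x$ and $u_j\cdot\hat x$ are constant on the cell by (13). They therefore depend only on the first $k$ coordinates. Every cell contains an example, so $\operatorname{err}(\mu^{\rm simple})=0$. Finally, testing $S$ on $\mathbf 1_{F_j}$ gives $\lambda_{\max}(S)\ge|F_j|\ge0.99\,n2^{-k}$. ∎

### C.6 Proof of Theorem 3.4

We work on the event of Lemma C.4, with distinct inputs. All implicit constants are absolute.

**Step 1: a comparison point.** Extend the tree so that all leaves are subcubes of codimension $k$. It uses fewer than $2^k\le d/K$ variables. Let $l\ge1$ be the largest integer with $n2^{-k-2l}\ge K_0d$. Then $2^l\le\sqrt d$ and $2^{-l}=O(\sqrt{2^kd/n})$.

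Choose $2^l$ disjoint blocks, each of $l$ variables that the tree does not use. Each block defines a partition of the cube, obtained by splitting every leaf according to the variables in that block. All parts are frequent and have neurons in the dictionary.

Let $\mu^\star\in\mathcal P$ put mass $2^{-l}$ on every part $Q_j$ of every partition. These neurons share the value $\gamma_j=\gamma^\star=O(\log n/d)$.

**Step 2: different partitions overlap little.** Let $Q_j$ and $Q_{j'}$ be intersecting parts of different partitions. Their intersection is frequent and fixes $l$ more coordinates than $Q_j$. By Cauchy–Schwarz, every affine $g$ satisfies $\mathbb E_{Q_j\cap Q_{j'}}g^2\le(l+1)\mathbb E_{Q_j}g^2$.

Put $E=F_j\cap F_{j'}$. By (13) and (14), every $\zeta\in V_j$ satisfies
$$\sum_{i\in E}(p_i\cdot\zeta)^2\le\frac{\vartheta}b\,\zeta^\top A_j\zeta,\qquad \vartheta=2(l+1)2^{-l}.$$
For $j=j'$, the same inequality holds with $\vartheta=2$.

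We have $R_j(\omega)\preceq P_j^\top A_j^{+}P_j$, where $A_j^+$ is the pseudoinverse. So the principal submatrix of $R_j$ on $E$ has norm at most $\vartheta/b$. Only indices in $E$ contribute to $\operatorname{Tr}(R_jR_{j'})$. By (5),
$$\frac1{2\pi}\int\operatorname{Tr}(R_jR_{j'})\,d\omega\le\frac\vartheta b\,|F_j\cap F_{j'}| .$$
For each ordered pair of partitions, the intersection sizes sum to $n$. Hence $R^\star=\sum_j\mu_j^\star R_j$ satisfies
$$\frac1{2\pi}\int\|R^\star\|_F^2\,d\omega\le\epsilon_1n,\qquad\epsilon_1=\frac{2(l+2)2^{-l}}b .$$

**Step 3: the jitter bound.** At any $\mu\in\mathcal P^\circ$,
$$\operatorname{Tr}\big[(I-T)^*R^\star(I-T)\big]\ge\operatorname{Tr}R^\star-2\|R^\star\|_F\|T\|_F .$$
Integrating and applying Cauchy–Schwarz gives $\langle\mu^\star,\phi\rangle\ge n\big(1-\gamma^\star-2\sqrt{c\epsilon_1\mathcal J}\big)$. By (8) and (9),
$$-\frac1n\frac d{dt}\mathcal D\ge\mathcal J-2\sqrt{c\epsilon_1\mathcal J}-\gamma^\star\ge\frac{\mathcal J}2-2\epsilon_1-\gamma^\star .$$
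Since $\mathcal D\ge0$, we obtain
$$\frac1t\int_0^t\mathcal J\,dt'\le4\epsilon_1+2\gamma^\star+\frac{2\mathcal D(\mu(0))}{nt}.$$
This proves part 1.

**Step 4: small jitter leaves little mass on rare conjunctions.** Now let every neuron $j$ be a conjunction neuron for a subcube $Q_j$. Put
$$\mathsf R(\mu)=\frac1n\sum_{j\text{ rare}}\mu_j|F_j| .$$
Let $G_j$ be the Gram matrix of $\{\hat x_i:i\in F_j\}$, padded with zeros to size $n\times n$.

On a subcube $Q$ of codimension $C$, the matrix $\mathbb E_Q[\hat x\hat x^\top]$ has norm $(C+1)/D$. Each rare subcube lies in a frequent $Q$ with $n\Pr(Q)<2K_0d$ and codimension at most $\log_2n$. So (13) gives $\|G_j\|\le\Gamma$ for all rare $j$, where $1\le\Gamma=O(\log n)$.

For a rare $j$ and $U\in\mathbb R^n$, put $\psi=(0,\sum_{i\in F_j}U_i\hat x_i)$. Then
$$\psi\cdot P_jU=|\psi|^2=U^\top G_jU,\qquad \psi^\top(I+A_j)\psi\le2\Gamma|\psi|^2 .$$
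Cauchy–Schwarz gives $P_j^\top(I+A_j)^{-1}P_j\succeq G_j/(2\Gamma)$. Therefore
$$Z(1)\succeq X:=\frac c{2\Gamma}\sum_{j\text{ rare}}\mu_jG_j .$$
Since $G_j\preceq\Gamma\operatorname{diag}(\mathbf 1_{F_j})$ and $\mu\in\mathcal P$, we have $X\preceq I$. Hence $T(1)\succeq I-(I+X)^{-1}\succeq X/2$. Taking traces and using (8),
$$\frac{cn}{4\Gamma}\,\mathsf R\le\operatorname{Tr}T(1)\le n\sqrt{c\mathcal J/2},\qquad\text{so}\qquad \mathsf R=O\big(\sqrt{\mathcal J}\log n\big). \tag{15}$$

**Step 5: test error.** On the whole cube, Lemma C.4 gives
$$m^{-1}f_{\theta(m\mu)}=h+\sum_{j\text{ rare}}\chi_j\mu_j(u_j\cdot\hat x)_+\mathbf 1_{Q_j},\qquad h=\sum_{j\text{ frequent}}\chi_j\mu_j\mathbf 1_{Q_j}.$$
There are $e^{O(\log^2n)}$ subcubes of codimension at most $\log_2n$. We use this count for both sums.

*The rare sum.* By Chernoff's bound, with probability at least $1-1/n$, every subcube with $n\Pr(Q)\ge K_1\log^2n$ contains at least $n\Pr(Q)/2$ examples. Since faces are nonempty, $\Pr(Q_j)=O(|F_j|\log^2n/n)$ for every $j$.

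If $Q_j$ has codimension $C$, then $|u_j|^2\le D/(C+1)$, because $\bar x/|\bar x|^2$ satisfies the constraints defining $u_j$. Thus $\mathbb E_{Q_j}(u_j\cdot\hat x)^2\le1$. The rare sum therefore has $L^1$ norm $O(\mathsf R\log^2n)$.

*The frequent sum.* The training mean of $|h-y|$ is exactly $\mathsf R$. By (13), $\sum_{j\text{ frequent}}\mu_j\Pr(Q_j)\le2$. So $h$ belongs to the class
$$\mathcal H=2\operatorname{conv}\{\pm\mathbf 1_Q/\Pr(Q):Q\text{ frequent}\},$$
which does not depend on the sample.

The Rademacher average of $\mathbf 1_Q/\Pr(Q)$ has variance at most $1/d$, and its summands are bounded by $1/d$. Bernstein's inequality and the count above show that $\mathcal H$ has Rademacher complexity $O(\log n/\sqrt d)$.

By symmetrization and contraction, the same bound holds for the expected supremum over $\mathcal H$ of the test mean minus the training mean of $|h-y|$. This supremum is nonnegative because $0\in\mathcal H$. By Markov's inequality, it is $O(d^{-1/4}\log n)$ with probability at least $1-d^{-1/4}$.

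Combining the two sums with (15), all $\mu\in\mathcal P^\circ$ satisfy
$$\operatorname{err}(\mu)=O\big(\sqrt{\mathcal J(\mu)}\,\log^3n+d^{-1/4}\log n\big).$$
Average over time and apply Jensen's inequality and part 1. Since $n\le d^2$, we have $d^{-1/4}\le(d/n)^{1/4}$, and part 2 follows. ∎

### C.7 Results from prior work

**(P1)** (Li et al., 2022, Theorem 4.6, the remark following it, and Corollary 5.2.) Suppose the training outputs are smooth and have linearly independent gradients near an interpolant. Start label-noise SGD at that point and observe it at steps $\lfloor t/\eta^2\rfloor$. As $\eta\to0$, its path converges weakly to the Riemannian gradient flow of a constant multiple of $\operatorname{Tr}H$ on the manifold of interpolants, for as long as that flow stays in the neighborhood.

**(P2)** (Vershynin, 2012, Theorem 5.39.) Take $N$ independent isotropic vectors in dimension at most $D$, with bounded sub-Gaussian norm. For fixed $\epsilon>0$ and $N\ge K_\epsilon D$, their empirical second-moment matrix is within $\epsilon$ of $I$ in operator norm, except with probability $2e^{-c_\epsilon N}$.

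**(P3)** (The VC bound; Boucheron et al., 2013.) With probability at least $1-e^{-d}$, the empirical and true probabilities of all open or closed halfspaces in $\mathbb R^d$ differ by $O(\sqrt{d/n})$.

**(P4)** (Erdős, 1945.) An affine function that depends on exactly $C\ge1$ coordinates vanishes on at most a fraction $C^{-1/2}$ of the cube.
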